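\documentclass{article}

\usepackage[margin=1.1in]{geometry}
\usepackage{amsfonts,amsmath,amssymb,amsthm}
\usepackage[colorlinks=true, allcolors=black]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\mN}{\mathcal{N}}
\newcommand{\mF}{\mathcal{F}}
\newcommand{\innerp}[1]{\langle #1 \rangle}
\newcommand{\prob}[1]{\mathbb{P}\left( #1 \right)}
\newcommand{\op}[1]{\| #1 \|_{\mathrm{op}}}
\newcommand{\cx}{\le_{\mathrm{cx}}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\tr}{tr}

\newtheorem{definition}{Definition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{thm}{Theorem}

\title{A Bernstein Inequality for Sums of Sub-Gaussian Vectors\\ in Every Norm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove a Bernstein inequality that holds for all norms at once. Let $S$ be a sum of $N$ independent sub-Gaussian vectors in $\R^n$ with variance proxy $\sigma^2$, let $Z$ be the Gaussian vector with the same covariance, and let $G$ be a standard Gaussian vector. Then every norm satisfies $\E\|S\|\le(1+\eps)\E\|Z\|+C\eps^{-2}\sigma\log(3nN)\,\E\|G\|$ for $0<\eps\le1$, together with a corresponding tail bound. The covariance may be degenerate and the coordinates may be dependent. The logarithm is optimal for $N=n$, and a matching lower bound holds with one more logarithm and a larger power of $1/\eps$. For sub-exponential summands the second term grows by a factor $n^{1/4}$, which is optimal up to logarithms. The proof withdraws the summands one at a time from a uniformly log-concave distribution, which is refilled with Gaussian noise whenever its covariance runs low.
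\end{abstract}

\section{Bernstein Inequality for General Norms}

The basic concentration inequalities for sums come in two forms. Hoeffding's inequality charges each summand for the size of its tails. Bernstein's inequality charges each summand only for its variance, and pays for the tails once. This paper concerns the second form for norms of random vectors.

Throughout, $|\cdot|$ is the Euclidean norm, $\op{\cdot}$ is the operator norm, and $\|\cdot\|$ is an arbitrary norm on $\R^n$. The vector $G$ is standard Gaussian, and $C$ denotes absolute constants that may change from line to line. For a matrix $A\succeq0$ we write $w(A)=\E\|A^{1/2}G\|$.

\begin{definition}\label{def:subG}
A random vector $X\in\R^n$ is sub-Gaussian with variance proxy $\sigma^2$ if
\[
\E e^{\innerp{\theta,X}}\le e^{\sigma^2|\theta|^2/2},\quad\forall\theta\in\R^n .
\]
We write $X\cx Y$, and say that $Y$ dominates $X$ in convex order, if $\E f(X)\le\E f(Y)$ for all convex $f:\R^n\to\R$.
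\end{definition}

A sub-Gaussian vector is centered and has $\Cov(X)\preceq\sigma^2I$. By averaging the moment generating function over the sphere, Liu, Power and Chen \cite{LPC} gave a direct proof that $|X|\le\sigma(\sqrt n+\sqrt{2\log(1/\delta)})$ with probability at least $1-\delta$. They also treated the operator norm, and pointed to sub-exponential distributions as a further direction. For general norms the main tool is Talagrand's comparison theorem \cite{Tal}, which van Handel strengthened as follows.

\begin{thm}[{\cite[Theorem 1.1]{vH}}]\label{thm:vH}
There is an absolute constant $K\ge1$ such that every sub-Gaussian vector with variance proxy $\sigma^2$ satisfies $X\cx K\sigma G$.
\end{thm}

For a sum $S$ of $N$ independent such vectors, this gives the Hoeffding-type bound $\E\|S\|\le K\sigma\sqrt N\,w(I)$. The central limit theorem suggests $w(\Cov(S))$ instead, which can be smaller by a power of the dimension. Our main result is the corresponding Bernstein-type bound.

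\begin{thm}\label{thm:main}
Let $X_1,\dots,X_N\in\R^n$ be independent and sub-Gaussian with variance proxy $\sigma^2$. Let $S=\sum_iX_i$ and $\Sigma=\Cov(S)$. For any $\eps,\delta\in(0,1]$, with $L=\log(3nN/\delta)$, we can write $S=S'+R$, where $S'$ is a function of $S$ and
\begin{equation}\label{eq:main}
S'\cx\mN\left(0,\ (1+\eps)\Sigma+C\eps^{-4}\sigma^2L^2I\right),\qquad \E|R|^2\le\delta\sigma^2 .
\end{equation}
\end{thm}

Every norm satisfies $\|x\|\le\sqrt{\pi/2}\,w(I)\,|x|$. Taking $\delta=1$ therefore gives
\begin{equation}\label{eq:mean}
\E\|S\|\le\sqrt{1+\eps}\;w(\Sigma)+C\eps^{-2}\sigma\log(3nN)\,w(I).
\end{equation}

Inequalities of this shape are known for particular norms. Examples are the Bernstein inequalities for smooth norms \cite{Pin} and for the operator norm \cite{Tropp}, the universality principle for spectra \cite{BvH}, and Gaussian couplings in the Euclidean norm \cite{EMZ}. Each uses the structure of the norm in question.

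For an arbitrary norm there are two standard approaches. The first applies the scalar Bernstein inequality on a net, or along a chain of nets \cite{Tal}. Its second term is linear in the entropy of the net, so it yields $\sigma n$ instead of $\sigma\sqrt n$ already for the Euclidean norm. The second symmetrizes the sum and bounds $\sum_iX_iX_i^\top$ by the matrix Chernoff inequality. It yields a bound like \eqref{eq:mean} with $\max_i|X_i|$ in place of $\sigma$, and this can be of order $\sigma\sqrt n$.

As an example, let $X_i=d\,u_iv_i^\top$, where $u_i,v_i$ are independent uniform unit vectors in $\R^d$. Then $\Cov(X_i)=I$ and $|X_i|=d$, and we may take $\sigma^2=d$. Up to logarithms, Theorem \ref{thm:vH} bounds $\E\|S\|/w(I)$ by $\sqrt{Nd}$, and symmetrization bounds it by $\sqrt N+d$. Inequality \eqref{eq:mean} gives $\sqrt N+\sqrt d$, which is the correct order for the operator norm.

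\section{Proof based on a Log-Concave Reservoir}

By Strassen's theorem \cite{Str}, $X\cx Y$ holds if and only if the two vectors can be coupled so that $\E(Y\mid X)=X$. Theorem \ref{thm:vH} thus says that $X$ can be withdrawn from a Gaussian vector, leaving a centered remainder. On average, the withdrawal uses only $\Cov(X)$ out of the available covariance $K^2\sigma^2I$. The Hoeffding-type bound discards the remainder after each summand. Can it be used again?

The remainder is not Gaussian. However, Hua, Song and Tudose \cite{HST} showed that it can be chosen in the following class.

\begin{definition}[Reservoir]
A reservoir is a centered probability measure $\mu$ on $\R^n$ with a density $e^{-|y|^2/2}f(y)$, where $f$ is log-concave. We denote its covariance by $\Gamma$ and call $D=I-\Gamma$ its deficit.
\end{definition}

By the Brascamp--Lieb inequality \cite{BL}, every translate of a reservoir satisfies $\Var(\varphi)\le\E|\nabla\varphi|^2$. In particular, $0\preceq D\preceq I$. Besides Theorem \ref{thm:vH}, we use the following results.

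\begin{itemize}
\item[(a)] \cite[Proposition 3.3]{HST}. Let $U$ be centered and take finitely many values, let $Y$ be centered and have a density, and suppose that $U\cx Y/2$. Then there are positive log-concave functions $f_u$, indexed by the values of $U$, such that
\[
\sum_u\prob{U=u}f_u\equiv1,\qquad\E f_u(Y)=1,\qquad\E\big(Yf_u(Y)\big)=u .
\]
\item[(b)] \cite{Lieb}. For any symmetric $H$, the map $A\mapsto\tr\exp(H+\log A)$ is concave on positive definite matrices.
\item[(c)] \cite{Tropp}. Let $T$ be a sum of independent positive semidefinite $n\times n$ matrices, each of norm at most $a$, with $\op{\E T}\le z$. Then, for $0<\gamma\le1$ and $x>0$,
\[
\prob{\op{T}\ge(1+\gamma)z+ax/\gamma}\le ne^{-x}.
\]
This follows from $\E\tr e^{\gamma T/a}\le n\exp((e^\gamma-1)z/a)$. It remains true when the summands are sampled uniformly without replacement from a finite family \cite{GN}.
\end{itemize}

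We also use Eldan's stochastic localization \cite{Eld,KL}. Let $\mu$ be a reservoir, let $Y\sim\mu$, and let $P$ be an orthogonal projection. Observe the process $u\mapsto uPY$ with an independent Brownian motion added, and let $\mu_u$ be the conditional law of $Y$ at time $u$. Its density with respect to $\mu$ is proportional to $\exp(\innerp{\theta_u,y}-u|Py|^2/2)$ for a random vector $\theta_u$, so $\mu_u$ is a translate of a reservoir. Its mean $m_u$ and covariance $\Gamma_u\preceq I$ satisfy
\begin{equation}\label{eq:SL}
dm_u=\Gamma_uP\,dW_u,\qquad \Gamma_u=\Gamma+M_u-\int_0^u\Gamma_rP\Gamma_r\,dr,\qquad dM_u=\sum_aH_a\,d\innerp{a,W_u}.
\end{equation}
Here $W$ is a Brownian motion, $a$ runs over an orthonormal basis of the range of $P$, and $H_a=\int\innerp{a,\bar y}\,\bar y\bar y^\top d\mu_u$ with $\bar y=y-m_u$.

For a unit vector $\theta$, the Cauchy--Schwarz and Brascamp--Lieb inequalities give
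\[
\|H_\theta\|_F^2=\int\innerp{\theta,\bar y}\,\bar y^\top H_\theta\bar y\,d\mu_u\le\Var_{\mu_u}(\bar y^\top H_\theta\bar y)^{1/2}\le2\|H_\theta\|_F ,
\]
where $\|\cdot\|_F$ is the Frobenius norm. Since $H_a\theta=H_\theta a$, it follows that
\begin{equation}\label{eq:third}
\sum_aH_a^2\preceq4I .
\end{equation}
The second derivative of $\tr\exp$ at $A$ in the direction $H$ is at most $\tr(e^AH^2)$. By It\^o's formula and \eqref{eq:third}, $e^{-2\lambda^2u}\tr e^{-\lambda M_u}$ is therefore a supermartingale. Choosing $\lambda=x/(4t)$ yields
\begin{equation}\label{eq:Mtail}
\prob{\sup_{u\le t}\lambda_{\max}(-M_u)\ge x}\le ne^{-x^2/(8t)} .
\end{equation}

We now define two operations. Each replaces $\mu$ by a random reservoir $\mu^+$ with deficit $D^+$. We write $Y^+$ for a vector whose conditional law, given the outcome of the operation, is $\mu^+$.

The first operation withdraws a summand from a reservoir whose covariance is not too small. Its proof starts by comparing a log-concave vector with a Gaussian through localization, an idea taken from \cite{EL,BK}.

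\begin{lemma}[Withdrawal]\label{lem:withdraw}
Let $\alpha\in(0,\frac14]$, $\ell\ge1$ and $\eta=n^2e^{-\ell}$. Let $\mu$ be a reservoir with $\Gamma\succeq\sqrt\alpha\,I$, and let $X$ be sub-Gaussian with variance proxy $\alpha^2/(2^{11}K^2\ell)$. Then there are a centered vector $U$ and a reservoir $\mu^+$, both functions of $X$, such that
\[
\E|X-U|^2\le\eta,\qquad U+Y^+\sim\mu,\qquad\E D^+=D+\Cov(U).
\]
\end{lemma}

\begin{proof}
Run \eqref{eq:SL} with $P=I$ up to time $t=\alpha/(128\ell)$. Let $\tau$ be the first time at which $\lambda_{\min}(\Gamma_u)\le\sqrt\alpha/2$, or $\tau=t$ if there is no such time. Since $\Gamma_u\succeq\Gamma+M_u-uI$ and $t\le\sqrt\alpha/4$, inequality \eqref{eq:Mtail} with $x=\sqrt\alpha/4$ gives $\prob{\tau<t}\le ne^{-\ell}$.

Let $J_u=\frac{\sqrt\alpha}2\Gamma_u^{-1}\preceq I$ for $u\le\tau$, and $J_u=I$ afterwards. With an independent Brownian motion $W'$, the equation
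\[
d\beta_u=J_u\,dW_u+(I-J_u^2)^{1/2}dW'_u
\]
defines a Brownian motion $\beta$. The martingale $m_{u\wedge\tau}-\frac{\sqrt\alpha}2\beta_{u\wedge\tau}$ has zero covariation with $\beta$. Every square integrable function of $\beta$ is a constant plus a stochastic integral against $\beta$, so this martingale has conditional mean zero given $\beta$. Define
\[
g=\tfrac{\sqrt\alpha}2\beta_t,\qquad g'=\E(m_\tau\mid\beta)=\tfrac{\sqrt\alpha}2\E(\beta_\tau\mid\beta).
\]
By Jensen's inequality, $g'\cx m_\tau\cx Y$ and $\E|g-g'|^2\le n\,\prob{\tau<t}\le\eta$.

The vector $g/2$ is Gaussian with covariance $\alpha^2I/(2^{11}\ell)$. By Theorem \ref{thm:vH} and Strassen's theorem, we can couple $X$ with the pair $(g,g')$ so that $X=\E(g/2\mid X)$. Then $X'=\E(g'/2\mid X)$ satisfies $X'\cx Y/2$ and $\E|X-X'|^2\le\eta/4$. Let $U$ be the conditional expectation of $X'$ given a sufficiently fine finite partition of the range of $X$. Then $U\cx Y/2$ and $\E|X-U|^2\le\eta$.

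Finally, apply (a). The probability measure $f_u\mu$ has mean $u$. On the event $U=u$, let $\mu^+$ be its translate by $-u$. This is a reservoir because $f_u$ is log-concave. The measures $f_u\mu$ average to $\mu$, so $U+Y^+\sim\mu$. The formula for $\E D^+$ is the law of total covariance.
\end{proof}

The second operation restores the variance in a depleted direction. Adding Gaussian noise alone would weaken the log-concavity, so we first localize in that direction. This costs little, precisely because the variance there is small.

\begin{lemma}[Refill]\label{lem:refill}
Let $\alpha\in(0,\frac14]$, $s\in(0,1]$ and $s'=s/(1+s)$. Let $\mu$ be a reservoir, let $e$ be a unit eigenvector of $\Gamma$ with eigenvalue $\lambda<\sqrt\alpha$, and let $P=ee^\top$. Then there are a centered random vector $h$ and a random reservoir $\mu^+$ such that
\[
h+Y^+\sim\mu*\mN(0,s'P),\qquad\E D^+\preceq D-(1-2\alpha)s'P+4s^{3/2}I .
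\]
\end{lemma}

\begin{proof}
Run \eqref{eq:SL} with this $P$ up to time $s$. Let $h=m_s$, and let $\mu^+$ be the translate of $\mu_s*\mN(0,s'P)$ by $-h$. The first assertion holds because $\E\mu_s=\mu$.

The density of $\mu_s$ is $\exp(-\frac12y^\top(I+sP)y)$ times a log-concave function. For real $y,r$,
\[
(1+s)(y-r)^2+\frac{r^2}{s'}=y^2+\frac{(sy-(1+s)r)^2}{s},
\]
and the last term is jointly convex in $(y,r)$. Applying this to the coordinate along $e$ and integrating over $r$, Pr\'ekopa's theorem \cite{BL} shows that $\mu^+$ is a reservoir.

By \eqref{eq:SL},
\[
\E D^+=D-s'P+\int_0^s\E\big((\Gamma_ue)(\Gamma_ue)^\top\big)\,du .
\]
By \eqref{eq:third}, $\E|\Gamma_ue-\lambda e|\le\E|M_ue|+u\le3\sqrt u$. Both $\Gamma_ue$ and $\lambda e$ have length at most one, so the integrand is at most $\lambda^2P+6\sqrt u\,I$. It remains to integrate and use $\lambda^2s\le2\alpha s'$.
\end{proof}

Alternating the two operations, we can withdraw any number of summands. A matrix potential, used as in Tropp's proof of (c), shows that the total noise spent on refills is not much larger than the total variance withdrawn. The argument applies to martingales.

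\begin{thm}\label{thm:mart}
Let $X_1,\dots,X_N\in\R^n$ be adapted to a filtration $(\mF_k)$. Suppose that, given $\mF_{k-1}$, the vector $X_k$ is sub-Gaussian with variance proxy $\sigma^2$ and has covariance $\Sigma_k$. Suppose also that $\sum_k\op{\Sigma_k}\le v$ almost surely. For any $\eps,\delta\in(0,1]$, with $L=\log(3nN/\delta)$, we can write $S=\sum_kX_k$ as $S'+R$, where $S'$ is a function of $S$ and
\[
S'\cx\sqrt{(1+\eps)v+C\eps^{-3}\sigma^2L^2}\;G,\qquad\E|R|^2\le\delta\sigma^2 .
\]
\end{thm}

\begin{proof}
The sum $S$ is sub-Gaussian with variance proxy $N\sigma^2$. If $\eps<1/N$, the claim follows from Theorem \ref{thm:vH} with $R=0$. Assume $\eps\ge1/N$, and set
\[
\alpha=\frac\eps6,\qquad\kappa=\frac{1-2\alpha}{1+\alpha}\ge\frac1{1+\eps},\qquad\ell=C_1L,\qquad\eta=n^2e^{-\ell}.
\]
By scaling, we may assume $\sigma^2=\alpha^2/(2^{11}K^2\ell)\le1$. We fix the absolute constant $C_1\ge1$ so large that
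\begin{equation}\label{eq:eta}
3N\sqrt\eta\le1,\qquad2nN\eta\le\delta\sigma^2 .
\end{equation}
Finally, set $b=(v+2+\ell/\alpha)/\kappa$, $s=(8n(b+1))^{-2}$ and $s'=s/(1+s)$.

\emph{Construction.} We maintain a reservoir $\mu$, a vector $T$, a matrix $B$ and a number $\rho$. Initially $\mu=\mN(0,I)$ and the other three are zero. For $k=1,\dots,N$, perform the following steps.
\begin{enumerate}
\item While $\lambda_{\min}(\Gamma)<\sqrt\alpha$, apply Lemma \ref{lem:refill}, using fresh randomness independent of $\mF_N$. Replace $\mu$ by $\mu^+$, and add $h$ to $T$, $s'P$ to $B$, and $4s^{3/2}$ to $\rho$. As soon as $\op{B}\ge b$, abort the whole construction and set $U_k=\dots=U_N=0$.
\item Apply Lemma \ref{lem:withdraw} to the conditional law of $X_k$ given $\mF_{k-1}$, and evaluate its outcome $(U_k,\mu^+)$ at $X_k$. Replace $\mu$ by $\mu^+$, and add $U_k$ to $T$ and $\op{\Sigma_k}+3\sqrt\eta$ to $\rho$.
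\end{enumerate}
The choices in the two lemmas can be made measurably by the Jankov--von Neumann selection theorem.

At all times $B\preceq(b+1)I$. Each refill adds $s'\ge s/2$ to $\tr B$, so there are at most $2n(b+1)/s$ refills. Together they add at most $1$ to $\rho$. By \eqref{eq:eta}, we always have $\rho\le v+2$.

\emph{Domination.} Given the history, let $Y\sim\mu$ and $G$ be independent. By the two lemmas, the law of
\[
T+Y+\big((b+1)I-B\big)^{1/2}G
\]
is unchanged by every step. Initially this law is $\mN(0,(b+2)I)$. The last two terms are conditionally centered, so the final value of $T$ satisfies
\begin{equation}\label{eq:dom}
T\cx\sqrt{b+2}\;G .
\end{equation}

\emph{Probability of aborting.} We claim that
\[
\Psi=\tr\exp\big(\log(I+\alpha D)+\alpha\kappa B-\alpha\rho I\big)
\]
is a supermartingale along the steps. The increments $\Delta B$ and $\Delta\rho$ are known before each step. By (b), Jensen's inequality and the monotonicity of $\tr\exp$, it suffices to show
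\begin{equation}\label{eq:drift}
\log(I+\alpha\E D^+)\preceq\log(I+\alpha D)-\alpha\kappa\,\Delta B+\alpha\,\Delta\rho\,I,
\end{equation}
where the expectation is conditional on the history.

In a withdrawal, $\op{\Cov(U_k)}\le(\op{\Sigma_k}^{1/2}+\sqrt\eta)^2\le\Delta\rho$. Hence, in both kinds of step,
\[
\E D^+\preceq D-(1-2\alpha)\Delta B+\Delta\rho\,I .
\]
The matrices on the right commute. Moreover, $D-(1-2\alpha)\Delta B\succeq0$, because in a refill $e^\top De\ge\frac12\ge s'$. The logarithm is operator monotone, so \eqref{eq:drift} follows from the scalar inequality
\[
\log\big(1+\alpha(d-x+y)\big)\le\log(1+\alpha d)-\frac{\alpha x}{1+\alpha}+\alpha y,\qquad0\le x\le d\le1,\quad y\ge0 .
\]
This proves the claim. Initially $\Psi=n$. If the construction is aborted, then $\Psi\ge\exp(\alpha\kappa b-\alpha(v+2))=e^\ell$. The probability of aborting is therefore at most $ne^{-\ell}\le\eta$.

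\emph{Remainder.} Let $S'=\E(T\mid S)$. Each refill increment $h$ is centered given $\mF_N$ and the earlier refills, so $S'=\E(\sum_kU_k\mid S)$. The vectors $X_k-U_k$ are martingale differences. Their conditional second moments are at most $\eta$ before an abort and at most $n$ after it. By \eqref{eq:eta},
\[
\E|S-S'|^2\le\sum_k\E|X_k-U_k|^2\le N(\eta+n\eta)\le\delta\sigma^2 .
\]
By \eqref{eq:dom} and Jensen's inequality, $S'\cx\sqrt{b+2}\,G$. Finally,
\[
b+2\le(1+\eps)v+\frac{4\ell}\alpha=(1+\eps)v+\frac{2^{13}K^2\sigma^2\ell^2}{\alpha^3}.
\]
This completes the proof.
\end{proof}

Theorem \ref{thm:mart} involves the sum of the norms of the covariances. For independent summands, we can replace this by the covariance of the sum, by changing coordinates and revealing the summands in random order.

\begin{proof}[Proof of Theorem \ref{thm:main}]
Set $\gamma=\eps/6$, $\delta'=\delta/(8N)$ and $Q=\Sigma+\zeta I$, where $\zeta=C_2\eps^{-4}\sigma^2L^2$ for a large absolute constant $C_2$. The vectors $\hat X_i=Q^{-1/2}X_i$ have variance proxy $\hat\sigma^2=\sigma^2/\zeta$. Their covariances satisfy $\hat\Sigma_i\preceq\hat\sigma^2I$ and $\sum_i\hat\Sigma_i\preceq I$.

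Reveal the pairs $(i,\hat X_i)$ in an independent, uniformly random order. Let $T_j$ be the sum of $\hat\Sigma_i$ over the last $j$ indices. When $j$ indices remain, the next vector is conditionally sub-Gaussian with variance proxy $\hat\sigma^2$, and its conditional covariance is $T_j/j$. Apply (c) to each $T_j$ with $z=j/N$ and $x=\log(n^2N^2/\delta')\le3L$. Outside an event of probability $\delta'/(nN)$,
\[
\sum_{j=1}^N\frac{\op{T_j}}j\le1+\gamma+\frac{3\hat\sigma^2L}\gamma\sum_{j=1}^N\frac1j\le1+2\gamma .
\]
Stop the martingale just before the predictable sum of these norms would exceed $1+2\gamma$. The discarded part has second moment at most $Nn\hat\sigma^2\cdot\delta'/(nN)=\delta'\hat\sigma^2$.

Apply Theorem \ref{thm:mart} to the stopped martingale, with $v=1+2\gamma$ and parameters $\gamma,\delta'$. For $C_2$ large, we obtain
\[
Q^{-1/2}S=\hat S+\hat R,\qquad\hat S\cx\sqrt{1+\eps}\;G,\qquad\E|\hat R|^2\le4\delta'\hat\sigma^2 .
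\]
Since $\op{Q}\hat\sigma^2\le2N\sigma^2$, the vector $S'=\E(Q^{1/2}\hat S\mid S)$ satisfies \eqref{eq:main}.
\end{proof}

Convex order controls $\E e^{\lambda\|S'\|}$, so a tail bound follows from Markov's inequality. For $A\succeq0$, let $r(A)=\max_{|x|\le1}\|A^{1/2}x\|$ and
\[
q_\delta(A)=w(A)+r(A)\sqrt{2\log(2/\delta)} .
\]
This is the usual Gaussian concentration bound for $\|A^{1/2}G\|$ at level $\delta/2$.

\begin{thm}\label{thm:tail}
Under the assumptions of Theorem \ref{thm:main}, every norm satisfies
\[
\prob{\|S\|\le\sqrt{1+\eps}\;q_\delta(\Sigma)+C\eps^{-2}\sigma L\,q_\delta(I)}\ge1-\delta .
\]
Under the assumptions of Theorem \ref{thm:mart}, the same holds with $vI$ in place of $\Sigma$.
\end{thm}

\begin{proof}
Apply the relevant theorem with $\delta/2$. Then $S'\cx\tilde Z=\sqrt{1+\eps}\,\Sigma^{1/2}G+aG'$, where $G'$ is an independent copy of $G$ and $a=C\eps^{-2}\sigma L$. By Gaussian concentration \cite{Ver}, for $\lambda>0$,
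\[
\log\E e^{\lambda\|S'\|}\le\log\E e^{\lambda\|\tilde Z\|}\le\lambda\big(\sqrt{1+\eps}\,w(\Sigma)+a\,w(I)\big)+\frac{\lambda^2}2\big(\sqrt{1+\eps}\,r(\Sigma)+a\,r(I)\big)^2 .
\]
Hence $\|S'\|\le\sqrt{1+\eps}\,q_\delta(\Sigma)+a\,q_\delta(I)$ with probability at least $1-\delta/2$. With probability at least $1-\delta/2$ we also have $|R|\le\sigma$, and then $\|R\|\le\sigma r(I)\le\sigma q_\delta(I)$.
\end{proof}

\section{Matching Lower Bounds}

In this section, we show that both terms of \eqref{eq:mean} are needed. For the first term, two applications of Theorem \ref{thm:main} give a single Gaussian coupling that works for all norms.

\begin{thm}\label{thm:coupling}
Let $S$ and $\Sigma$ be as in Theorem \ref{thm:main}, let $\eps\in(0,1]$ and $L=\log(3nN)$. There is a coupling of $S$ with $Z\sim\mN(0,\Sigma)$ such that every norm satisfies
\[
\big|\,\E\|S\|-w(\Sigma)\big|\le\E\|S-Z\|\le\eps\,w(\Sigma)+C\eps^{-5}\sigma L^2\,w(I).
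\]
\end{thm}

\begin{proof}
Let $\gamma=c\eps^2$ for a small absolute constant $c$, and let $m=\lceil L^2/\gamma\rceil$. If $m>N$, any coupling works, since $\E\|S\|+\E\|Z\|\le(K+1)\sigma\sqrt N\,w(I)$. Assume $m\le N$.

Assign the summands independently and uniformly to $m$ groups. Conjugate their covariances by $(\Sigma/m+\sigma^2LI)^{-1/2}$, and apply (c) to each group with $a=1/L$, $z=1$, $x=L$ and parameter $1$. Since $mne^{-L}<1$, there is a partition whose group sums $S_1,\dots,S_m$ have covariances
\[
\Sigma_j\preceq3(\Sigma/m+\sigma^2LI).
\]
Fix such a partition. Theorem \ref{thm:main} with $\delta=1$ gives $S_j=S_j'+R_j$, where $\E|R_j|^2\le\sigma^2$ and
\[
S_j'\cx\mN(0,A_j),\qquad A_j=(1+\gamma)\Sigma_j+\zeta I,\qquad\zeta=C\gamma^{-4}\sigma^2L^2 .
\]
Taking $C\ge6$, we have $A_j\preceq A:=6\Sigma/m+2\zeta I$.

By Strassen's theorem, we can construct $Z_j\sim\mN(0,A_j)$ with $\E(Z_j\mid S_j')=S_j'$, independently for different $j$. Let $Y_j=Z_j-S_j'$. The inequality $(x-y)^2\ge(1-\gamma)x^2-y^2/\gamma$ gives $\Cov(S_j')\succeq(1-\gamma)\Sigma_j-\gamma^{-1}\sigma^2I$. Therefore
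\[
\Cov(Y_j)=A_j-\Cov(S_j')\preceq2\gamma\Sigma_j+2\zeta I .
\]
Both $A^{-1/2}Z_j$ and $A^{-1/2}S_j'$ have variance proxy $1$, so $A^{-1/2}Y_j$ has variance proxy $4$ by the Cauchy--Schwarz inequality. Apply \eqref{eq:mean} with parameter $1$ to these $m$ vectors and the norm $x\mapsto\|A^{1/2}x\|$. Since $L^2A\preceq6\gamma\Sigma+2m\zeta I$, we get
\[
\E\Big\|\sum_jY_j\Big\|\le C\,w(\gamma\Sigma+m\zeta I).
\]

Write $\sum_jZ_j=Z+Z'$ with $Z\sim\mN(0,\Sigma)$ and $Z'\sim\mN(0,\gamma\Sigma+m\zeta I)$. Then $S-Z=Z'-\sum_jY_j+\sum_jR_j$. The $R_j$ are independent and centered, so $\E|\sum_jR_j|^2\le m\sigma^2$. Altogether,
\[
\E\|S-Z\|\le C\sqrt\gamma\,w(\Sigma)+C\sqrt{m\zeta}\,w(I).
\]
Since $m\zeta\le C\gamma^{-5}\sigma^2L^4$, the claim follows for small $c$.
\end{proof}

In particular, if $\Cov(X_i)=I$ for all $i$ and $N/(\sigma^2L^4)\to\infty$, then $\E\|S\|=(1+o(1))\sqrt N\,\E\|G\|$ uniformly over all norms.

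For the second term of \eqref{eq:mean}, the logarithm cannot be reduced when $N=n$, even if the first term is multiplied by a large constant.

\begin{lemma}
For every $a>0$ there is $c>0$ with the following property. For all large $n$, there are $N=n$ independent sub-Gaussian vectors in $\R^n$, with some variance proxy $\sigma^2>0$, such that the norm $\|\cdot\|_\infty$ satisfies
\[
\E\|S\|_\infty\ge a\,w(\Sigma)+c\,\sigma\log n\cdot w(I).
\]
\end{lemma}

\begin{proof}
Fix a small $\lambda>0$ and let $p=\lambda\log n/n$. Let all coordinates of all summands be independent, equal to $\pm1$ with probability $p/2$ each and to $0$ otherwise. Such a variable $\xi$ has $\E e^{\xi^2\log(1/p)}\le2$, so we may take $\sigma^2=C/\log n$ \cite{Ver}. Since $w(I)\le2\sqrt{\log n}$, we have $\sigma w(I)\le C$ and $w(\Sigma)\le2\sqrt\lambda\log n$.

Let $k=\lfloor\lambda^{1/4}\log n\rfloor$. For small $\lambda$, each coordinate of $S$ equals $k$ with probability at least
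\[
\binom nk\Big(\frac p2\Big)^k(1-p)^n\ge\Big(\frac{\lambda^{3/4}}2\Big)^kn^{-2\lambda}\ge n^{-1/2}.
\]
The coordinates are independent, so $\E\|S\|_\infty\ge\frac12\lambda^{1/4}\log n$ for large $n$. It remains to choose $\lambda$ with $2a\sqrt\lambda\le\frac14\lambda^{1/4}$.
\end{proof}

\section{Generalization to Sub-Exponential Vectors and Random Matrices}

Because \eqref{eq:mean} pays for the variance proxy only once, it remains useful after a truncation that makes the proxy large. We call $X$ sub-exponential with parameter $\nu$ if $\E e^{\innerp{\theta,X}}\le e^{\nu^2|\theta|^2/2}$ whenever $|\theta|\le1/\nu$. Under conditions of this type, convex order comparisons must depend on the dimension \cite{KC}. The next result identifies the cost for norms.

\begin{thm}\label{thm:subexp}
Let $S$ be a sum of $N$ independent sub-exponential vectors in $\R^n$ with parameter $\nu$. Let $\Sigma=\Cov(S)$ and $L=\log(3nN)$. For every norm and every $\eps\in(0,1]$,
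\[
\E\|S\|\le\sqrt{1+\eps}\;w(\Sigma)+C\eps^{-2}\nu\,n^{1/4}L^{3/2}\,w(I).
\]
\end{thm}

\begin{proof}
For a unit vector $\theta$, Markov's inequality gives $\prob{|\innerp{\theta,X_i}|>x}\le4e^{-x/\nu}$. Let $t=4\nu\sqrt n\,L$. Applying the tail bound to the coordinates, we get $\prob{|X_i|>t}\le4ne^{-4L}$ and $\E|X_i|^4\le Cn^2\nu^4$.

Let $\tilde X_i$ be $X_i\mathbf 1\{|X_i|\le t\}$ minus its mean. By independence and the Cauchy--Schwarz inequality, $\E|S-\sum_i\tilde X_i|^2\le C\nu^2$. Also $\Cov(\tilde X_i)\preceq\Cov(X_i)$. The marginals of $X_i\mathbf 1\{|X_i|\le t\}$ have tails at most $4e^{-x^2/(\nu t)}$, so $\tilde X_i$ is sub-Gaussian with variance proxy $C\nu t$ \cite{Ver}. The claim follows by applying \eqref{eq:mean} to the $\tilde X_i$.
\end{proof}

The exponent $1/4$ is optimal. Let $n=d^2$ and $X_i=g_ih_i^\top$, where $g_i,h_i$ are independent standard Gaussian vectors in $\R^d$. These summands have identity covariance. They are sub-exponential with $\nu=2$, because $\E e^{g^\top\Theta h}=\det(I-\Theta\Theta^\top)^{-1/2}$. For the operator norm, $w(I)\le2\sqrt d$, while
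\[
\E\op{S}\ge\E\op{X_1}\ge d/2\ge\tfrac14n^{1/4}w(I).
\]
Thus, for isotropic sub-exponential vectors with $\nu=O(1)$, the bound $\E\|S\|\le C\sqrt N\,\E\|G\|$ holds in every norm once $N\ge\sqrt n\,L^3$, and it can fail when $N=o(\sqrt n)$.

Finally, consider independent $m\times n$ matrices $A_1,\dots,A_N$ that are sub-Gaussian with variance proxy $\sigma^2$ as vectors in $\R^{mn}$. Suppose that the covariance of their sum is at most $vI$. For the operator norm, $r(I)=1$ and $w(I)\le\sqrt m+\sqrt n$ \cite{Ver}. By Theorem \ref{thm:tail}, with probability at least $1-\delta$,
\[
\Big\|\sum_iA_i\Big\|_{\mathrm{op}}\le\Big(\sqrt{(1+\eps)v}+C\eps^{-2}\sigma\log\frac{3mnN}\delta\Big)\Big(\sqrt m+\sqrt n+\sqrt{2\log(2/\delta)}\Big).
\]
The leading term has the Gaussian constant up to the factor $\sqrt{1+\eps}$, although the entries may be dependent. The assumption is stronger than the one in \cite{LPC}, which constrains only the rank-one marginals $u^\top Av$.

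\section{Conclusion}

For a sum of independent sub-Gaussian vectors, every norm is governed by the Gaussian vector with the same covariance. The variance proxy enters only through an additive term that is logarithmic in the dimension and in the number of summands. The proof reuses the remainder left by the sub-Gaussian comparison theorem, and log-concavity allows that remainder to be monitored through its covariance alone. The powers of $\eps$ have not been optimized. We do not know whether the second logarithm in Theorem \ref{thm:coupling} is needed, or whether $\sum_k\op{\Sigma_k}$ in Theorem \ref{thm:mart} can be replaced by $\op{\sum_k\Sigma_k}$.

\end{document}
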